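\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qr}{\operatorname{qr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Tgd}{T_{\mathrm{GD}}}
\newcommand{\Tpm}{T_{\mathrm{pm}}}
\newcommand{\Tcongd}{T_{\mathrm{con,GD}}}
\newcommand{\Tconinit}{T_{\mathrm{con,init}}}
\newcommand{\econ}{\epsilon_{\mathrm{con}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Short Convergence Proof for Diffusion-based Decentralized\\ Multi-Task Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
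Regression tasks that share a low-dimensional linear representation can be learned together from few samples each, even over a network with no server. Kang and Moothedath gave such a guarantee for their algorithm Dif-AltGDmin, with a number of agreement rounds per iteration that does not depend on the target accuracy. We give a short, self-contained proof of this guarantee, including the initialization. We view each iteration as a perturbed step of Oja's rule and control the perturbation by the mean and variance of one scalar. The initialization turns out to be an exact power method for a reweighted matrix. The original proof assumes logarithmically many samples per batch, a condition missing from its theorem. We prove subspace recovery without this condition and task recovery under a weaker one, and we show that task recovery can fail if the condition is dropped altogether.
\end{abstract}

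\section{Introduction}

Multi-task representation learning (MTRL) pools related tasks to find structure that no single task has enough data to reveal. In the linear model, this structure is a subspace containing all the regression vectors. It can be recovered by alternating least squares for the task coefficients with a gradient step for the subspace, a method known as FedRep \cite{collins} or AltGDmin \cite{nayer}. The shortest analysis we know of the centralized method with its initialization is Vaswani's \cite{vaswani}. It uses Bernstein's inequality, covering arguments, Wedin's theorem, and initialization estimates from \cite{nayer}.

Without a server, the nodes hold different estimates and can average them only approximately. Moothedath and Vaswani \cite{mv} analyzed a version that averages gradients, in which the agreement rounds per iteration grow with $\log(1/\epsilon)$ for target accuracy $\epsilon$. Kang and Moothedath \cite{km} removed this dependence by averaging the locally updated estimates instead. Their proof maintains five coupled conditions, on the subspace error, two kinds of consensus error, and the projections of both. It rests on three lemmas whose proofs are omitted in \cite{km}; see the longer version \cite{km2}. It also imports from \cite{mv} the analyses of the least-squares step and of the initialization, the latter based on the noisy power method \cite{hardt}.

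This paper reproves \cite[Theorem 1]{km} from textbook facts about Gaussians and martingales. There are three simplifications.
\begin{itemize}
\item \emph{One estimate per iteration.} Inexact averaging only reweights the tasks. A single gradient bound, valid for all weights at once, therefore handles sampling noise, least-squares error and consensus error. The induction carries one number.
\item \emph{No noisy power method.} During initialization, all nodes hold scalar multiples of one matrix. The agreement errors become fixed column weights, and the ordinary power method analysis applies.
\item \emph{Second moments.} One Gaussian identity describes both the gradient and the spectral estimate. Chebyshev's and Kolmogorov's inequalities then give subspace recovery, with no covering argument and no union bound over tasks or iterations.
\end{itemize}
As a by-product, the term $\kappa^8r^2$ in the sample complexity improves to $\kappa^4r^2$.

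Several ingredients are borrowed. The contraction identity in Lemma~\ref{lem:step} is the noiseless form of the one in \cite{collins,vaswani}, and the map it describes is Oja's subspace rule \cite{oja}. That constant initial accuracy suffices for the centralized method appears in \cite{collins}. The Frobenius subspace error is used in \cite{nayer,theku}, and \cite{theku} avoids a $\log T$ sample requirement in a different algorithm by discarding ill-conditioned tasks. Conditioning a Gaussian matrix on the directions that an update depends on is standard; see \cite{cpt} for sample-split iterations. The martingale step is the H\'ajek--R\'enyi argument \cite{hajek}, and the treatment of the random start is the usual one for randomized subspace iteration \cite{hmt}.

\section{Notations and Problem Formulation}

\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the pseudo-inverse. For $M$ of full column rank, $\qr(M)$ is the orthonormal factor in $M=QR$, where $R$ is upper triangular with positive diagonal. For orthonormal $U,U'\in\R^{d\times r}$, let $\mathrm{SD}_2(U,U')=\|(I-UU^\top)U'\|$. This quantity and its Frobenius analogue are symmetric in $U,U'$. The letter $C$ denotes absolute constants that may change between uses.

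\head{Problem Setting.}
Task $t\in[T]$ has $n$ samples $y_t=X_t\theta_t^\star$, with $X_t\in\R^{n\times d}$. The matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]$ has rank $r<d$ and reduced SVD $U^\star\Sigma^\star V^{\star\top}$. Its extreme nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, and $\kappa=\sigma^\star_{\max}/\sigma^\star_{\min}$.

\head{Decentralized Setting.}
Sets $\mathcal S_1,\dots,\mathcal S_L$ partition the tasks among $L\ge2$ nodes, and $j(t)$ denotes the node that holds task $t$. Messages travel only along the edges of a graph $\mathcal G$.

\head{Learning Objective.}
The nodes seek to minimize $\sum_t\|y_t-X_tUb_t\|^2$ over orthonormal $U\in\R^{d\times r}$ and $b_t\in\R^r$. Node $g$ should recover the span of $U^\star$ and the vectors $\theta_t^\star$ for $t\in\mathcal S_g$.

\head{Assumptions.} We work under the assumptions of \cite{km}.
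\begin{assumption}\label{as:1}
For some $\mu>1$ and all $t$, $\|\theta_t^\star\|^2\le\mu^2r\sigma_{\max}^{\star2}/T$.
\end{assumption}
\begin{assumption}
The entries of $X_1,\dots,X_T$ are independent standard Gaussians.
\end{assumption}
\begin{assumption}\label{as:3}
The graph $\mathcal G$ is undirected and connected.
\end{assumption}

\section{Diffusion-based Decentralized MTRL}

We recall the algorithm of \cite{km} and then state the guarantee. Each task's samples are split into two initialization batches of size $n_0=\lfloor n/4\rfloor$ and $2\Tgd$ iteration batches of size $m=\lfloor n/(4\Tgd)\rfloor$. The two phases thus have separate budgets, as in the sample count of \cite[Section IV, Step 4]{km}. Normalizations and the step size refer to the batch in use. Larger batches are also allowed.

\head{Agreement Protocol.}
One round multiplies the node values by a symmetric, doubly stochastic matrix $W$ supported on $\mathcal G$, with $\gamma(W)=\|W-\frac1L\mathbf 1\mathbf 1^\top\|<1$. (The equal-neighbor matrix of \cite{km} is assumed there to be doubly stochastic, which makes it symmetric.) After $k$ rounds on inputs $F_1,\dots,F_L$, node $g$ holds
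\begin{equation}\label{eq:agree}
\textsc{Agree}_g(F_j)=\frac1L\sum_jw_{gj}F_j,\qquad w_{gj}=L(W^k)_{gj}.
\end{equation}
Here $\sum_jw_{gj}=L$ and $|w_{gj}-1|\le L\|W^k-\frac1L\mathbf 1\mathbf 1^\top\|=L\gamma(W)^k$. We use $k=\Tconinit$ during initialization and $k=\Tcongd$ afterwards.

\head{Decentralized Spectral Initialization.}
Node $g$ computes a threshold from the first batch and truncated estimates from the second:
\[
\alpha_g=\textsc{Agree}_g\Big(\frac{9\kappa^2\mu^2L}{n_0T}\sum_{t\in\mathcal S_j}\|y_t\|^2\Big),\qquad
\Theta_g^{(0)}=\Big[\frac1{n_0}X_t^\top\big(y_t\circ\mathbf 1_{\{y_{ti}^2\le\alpha_g\}}\big),\ t\in\mathcal S_g\Big].
\]
All nodes start from $U_g=\qr(\Omega)$, for one standard Gaussian $\Omega\in\R^{d\times r}$. They obtain $U_g^{(0)}$ by repeating a power step and a broadcast $\Tpm$ times:
\begin{equation}\label{eq:pm}
U_1\leftarrow\qr\big(\textsc{Agree}_1(\Theta_j^{(0)}\Theta_j^{(0)\top}U_j)\big),\qquad
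U_g\leftarrow L\cdot\textsc{Agree}_g(\mathbf 1_{\{j=1\}}U_1)\quad(g\ne1).
\end{equation}
The factor $L$ belongs to the original routine \cite[Algorithms 1 and 4]{mv}. It is missing from the pseudocode of \cite{km}, where the other nodes would otherwise receive about $U_1/L$. Our proof also covers the exact broadcast $U_g\leftarrow U_1$ of \cite{km2}.

\head{Dif-AltGDmin.}
For $\tau=1,\dots,\Tgd$, each task takes two fresh batches $(X_t,y_t)$ and $(X_t',y_t')$, and the nodes compute
\begin{align*}
b_t^{(\tau)}&=\big(X_tU_{j(t)}^{(\tau-1)}\big)^\dagger y_t,\qquad \theta_t^{(\tau)}=U_{j(t)}^{(\tau-1)}b_t^{(\tau)},\\
\widetilde U_g^{(\tau)}&=\textsc{Agree}_g\Big(U_j^{(\tau-1)}-\eta L\sum_{t\in\mathcal S_j}X_t'^\top\big(X_t'\theta_t^{(\tau)}-y_t'\big)b_t^{(\tau)\top}\Big),\qquad U_g^{(\tau)}=\qr\big(\widetilde U_g^{(\tau)}\big).
\end{align*}
In the theorem, iteration counts are rounded up. The constants are sufficiently large, and the one in c) is chosen after the one in $\Tgd$.

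\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $0<\epsilon<1$, and set $\eta=0.4/(m\sigma_{\max}^{\star2})$. Suppose that
\begin{enumerate}[label=\alph*)]
\item $\Tpm=C\kappa^2\log(d\kappa)$ and $\Tconinit=C\log(Ldr\kappa)/\log(1/\gamma(W))$;
\item $\Tgd=C\kappa^2\log(1/\epsilon)$ and $\Tcongd=C\log(Lr\kappa)/\log(1/\gamma(W))$;
\item $nT\ge C\kappa^6\mu^2(d+T)r\big(\kappa^2r+\log(1/\epsilon)\big)$.
\end{enumerate}
Then, with probability at least $1-1/d$, both of the following hold:
\begin{enumerate}[label=\arabic*)]
\item $\|\theta_t^{(\Tgd)}-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|$ for all $t\in[T]$, provided that
\begin{equation}\label{eq:log}
m\log(3/\epsilon)\ge C\log(dT);
\end{equation}
\item $\mathrm{SD}_2(U_g^{(\Tgd)},U^\star)\le\epsilon$ for all $g\in[L]$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:log} is not in the statement of \cite[Theorem 1]{km}. However, the proof there assumes the stronger condition $m\gtrsim\max(\log d,\log T,r)$ for both parts (in its Step 1 and Lemma 1), and \cite[Table I]{km2} records this requirement. Section~\ref{sec:example} shows that part 1) is false under a)--c) alone.

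\head{Time, Communication and Sample Complexity.}
The iteration counts are those of \cite{km}, so the time and communication costs are the same. The proof in fact needs only $\Tpm\ge C\log(d\kappa)$ and, in place of c),
\begin{equation}\label{eq:better}
nT\ge C\kappa^4\mu^2(d+T)r\big(r+\kappa^2\log(3/\epsilon)\big).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Definitions.}
Rescaling $\Theta^\star$ does not change the computed bases, so we take $\sigma^\star_{\max}=1$. Put
\[
P=I-U^\star U^{\star\top},\qquad \beta=\mu^2r/T,\qquad \nu=c_0/\kappa^2,\qquad \delta_0=0.01,\qquad \econ=\nu\delta_0/r.
\]
Here $c_0$ is a small absolute constant. The constants $C$ in the estimates below do not depend on it, and those in the theorem are chosen after it. Step 4 checks that a)--c) give
\begin{equation}\label{eq:sizes}
|w_{gj}-1|\le\econ,\qquad \nu^2m\ge2\beta(d+T)\ge2r,\qquad \nu^2n_0\ge r\beta(d+T).
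\end{equation}

Call the estimates $U_1,\dots,U_L$ \emph{$\delta$-good}, for $0<\delta\le\delta_0$, if $U:=U_1$ is orthonormal and
\[
\|PU\|_F\le\delta,\qquad \max_g\|U_g-U\|_F\le\nu\delta/\sqrt r.
\]
In that case $\smin(U_g)\ge1/2$. We define the ideal coefficients, the ideal residuals, and an error scale for each task:
\[
a_t=U^\top\theta_t^\star,\qquad p_t=Ua_t-\theta_t^\star,\qquad \ell_t=\|p_t\|+\delta\|\theta_t^\star\|/\sqrt r.
\]
Let $A=[a_1,\dots,a_T]=U^\top\Theta^\star$. Since $\|(I-UU^\top)U^\star\|_F\le\delta$ and $\|\Theta^\star\|_F^2\le r$,
\begin{equation}\label{eq:ell}
\|A\|\le1,\qquad \sum_t\|p_t\|^2\le\delta^2,\qquad \sum_t\ell_t^2\le4\delta^2,\qquad \ell_t\le2\delta\|\theta_t^\star\|\le2\delta\sqrt\beta.
\end{equation}
Lemmas \ref{lem:ls}--\ref{lem:step} concern one iteration started from $\delta$-good estimates, conditionally on the past. In them we drop $\tau$ and write $e_t=U_{j(t)}b_t-\theta_t^\star$ and $h_t=X_t'^\top X_t'e_t/m$.

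We use three standard facts; see \cite{blm,vershynin} for the Gaussian inequalities.
\begin{enumerate}[label=(F\arabic*)]
\item The norm $\chi_k$ of a standard Gaussian vector in $\R^k$ satisfies $\|\chi_k-\sqrt k\|_{L^{24}}\le C$. Its moments are $\E\chi_k^{2i}=k(k+2)\cdots(k+2i-2)$ and, for $k>2i$, $\E\chi_k^{-2i}=1/((k-2)\cdots(k-2i))$.
\item A standard Gaussian $Z\in\R^{d\times T}$ satisfies $\E\|Z\|\le\sqrt d+\sqrt T$ and the Poincar\'e inequality $\Var f(Z)\le\E\|\nabla f(Z)\|_F^2$. Taking $f=\|Z\|$ and then $f=\|Z\|^2$ shows that $\Gamma:=\|Z\|^2/(d+T)$ has $\E\Gamma\le3$ and $\Var\Gamma\le12/d$.
\item A martingale $(S_\tau)$ satisfies Kolmogorov's inequality $\Pr(\max_{\tau\le k}|S_\tau|>x)\le\E S_k^2/x^2$.
\end{enumerate}
The next two propositions are also classical (for the second, see \cite{sun}), and we include their proofs. Whenever we normalize a vector that happens to be zero, any unit vector in the relevant subspace may be used.

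\begin{proposition}[Gaussian splitting]\label{prop:split}
Let $X$ be a standard Gaussian matrix with $d$ columns, $u$ a unit vector, and $\phi$ a vector that is a function of $x=Xu$. There is $z\sim\mathcal N(0,I_d)$, independent of $x$, such that with $q=u^\top z$,
\[
X^\top\phi=(x^\top\phi-q\|\phi\|)\,u+\|\phi\|\,z.
\]
\end{proposition}
\begin{proof}
Draw an independent $q\sim\mathcal N(0,1)$ and put $z=(I-uu^\top)X^\top\phi/\|\phi\|+qu$. Since $X(I-uu^\top)$ is independent of $x$, the law of $z$ given $x$ is $\mathcal N(0,I_d)$.
\end{proof}

\begin{proposition}[Stability of QR]\label{prop:qr}
If $\smin\ge3/4$ on the segment from $F$ to $F'$, then $\|\qr(F)-\qr(F')\|_F\le2\|F-F'\|_F$.
\end{proposition}
\begin{proof}
Differentiating the factorization $QR$ along the segment gives $K:=(F'-F)R^{-1}=\dot Q+Q\dot RR^{-1}$. Thus $(I-QQ^\top)\dot Q=(I-QQ^\top)K$, and the skew-symmetric matrix $Q^\top\dot Q$ has the same strictly lower triangle as $Q^\top K$. Hence $\|\dot Q\|_F\le\sqrt2\|K\|_F\le2\|F-F'\|_F$. Now integrate.
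\end{proof}

Steps 2--4 show that, with probability at least $1-2/(3d)$, for all $\tau\le\Tgd$,
\begin{equation}\label{eq:goal}
U_1^{(\tau)},\dots,U_L^{(\tau)}\text{ are $\delta_\tau$-good for some }\delta_\tau\le\delta_0\exp(-0.2\tau/\kappa^2).
\end{equation}
Step 1 deduces the theorem from this.

\head{\emph{Step 1. Task parameter recovery.}}

\begin{lemma}[Least squares]\label{lem:ls}
There are independent variables $\zeta_t$, each distributed as a ratio $\chi_r/\chi_{m-r+1}$ of independent chi variables, such that
\[
\|e_t-p_t\|\le(5\nu+\zeta_t)\ell_t,\qquad \|b_t-a_t\|\le2(4\nu+\zeta_t)\ell_t.
\]
\end{lemma}
\begin{proof}
Let $g=j(t)$, $Q=\qr(U_g)$, $v=U_ga_t-\theta_t^\star$ and $v_\perp=v-QQ^\top v$. Then $\|v-p_t\|\le\nu\ell_t$ and $\|v\|\le\ell_t$. As $U^\top p_t=0$, we get $\|Q^\top v\|\le2\|U_g^\top v\|\le4\nu\ell_t$. The formula for $b_t$ gives
\begin{equation}\label{eq:ls}
v-e_t=U_g(a_t-b_t)=QQ^\top v+Q(X_tQ)^\dagger X_tv_\perp.
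\end{equation}
Both bounds follow with $\zeta_t=\|H^\dagger x\|$, where $H=X_tQ$ and $x=X_tv_\perp/\|v_\perp\|$ are independent and standard Gaussian. Given $H$, the vector $H^\dagger x$ is $\mathcal N(0,(H^\top H)^{-1})$. By rotation invariance, $\zeta_t^2$ therefore has the law of $\chi_r^2\,[(H^\top H)^{-1}]_{11}$ with independent factors. The reciprocal of the second factor is the squared distance from the first column of $H$ to the span of the others, which is $\chi^2_{m-r+1}$.
\end{proof}

Assume \eqref{eq:goal} and $\Tgd\ge10\kappa^2\log(1/\epsilon)$. The estimates at times $\Tgd-1$ and $\Tgd$ are then $(\epsilon^2/80)$-good. In particular $\|PU_g^{(\Tgd)}\|_F\le\epsilon^2/40$, which proves part 2).

For part 1), apply Lemma~\ref{lem:ls} to the last iteration with $\delta=\epsilon^2/80$. Since $r\le m/4$, (F1) gives $\E\zeta_t^{2i}\le1$ for $i=\lfloor m/8\rfloor$. By Markov's inequality and \eqref{eq:log},
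\[
\Pr\big(\max_t\zeta_t>3/\epsilon\big)\le T(\epsilon/3)^{2i}\le1/(3d).
\]
Outside this event, $\|\theta_t^{(\Tgd)}-\theta_t^\star\|=\|e_t\|\le(2+\zeta_t)\ell_t\le\epsilon\|\theta_t^\star\|/8$ for all $t$. This is the only use of \eqref{eq:log}.

\head{\emph{Step 2. Subspace distance decay.}}
We compare the gradient with its ideal value, for all task weights at once.

\begin{lemma}[Gradient]\label{lem:grad}
There is a random variable $\xi\ge\nu$ with $\E\xi\le C\nu$ and $\Var\xi\le C\nu^2/d$ such that
\[
\Big\|\sum_tc_t\big(h_tb_t^\top-p_ta_t^\top\big)\Big\|_F\le\xi\delta\qquad\text{for all }c_1,\dots,c_T\in[-1,1].
\]
\end{lemma}
\begin{proof}
Given the least-squares batch, apply Proposition~\ref{prop:split} to $X_t'$ with $u=e_t/\|e_t\|$ and $\phi=x$. Writing $\rho_t=\|x\|\sim\chi_m$, we get $h_t=s_te_t+\rho_t\|e_t\|z_t/m$ with $s_t=\rho_t(\rho_t-q_t)/m$. Hence
\begin{equation}\label{eq:three}
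h_tb_t^\top-p_ta_t^\top=(s_te_t-p_t)a_t^\top+s_te_t(b_t-a_t)^\top+z_t\big(\rho_t\|e_t\|b_t/m\big)^\top.
\end{equation}
Let $k=m-r+1\ge m/2$, and collect the scalar fluctuations of task $t$ in
\[
\omega_t=1+\frac1\nu\Big(\big|\zeta_t-\sqrt{r/k}\big|+\frac{|\rho_t-\sqrt m|+|q_t|}{\sqrt m}\Big).
\]
By \eqref{eq:sizes}, $\sqrt{r/k}\le\nu$, so $\zeta_t\le\nu\omega_t$. Also $\rho_t\le2\omega_t\sqrt m$ and $|s_t-1|\le3\nu\omega_t^2$. Lemma~\ref{lem:ls} bounds $\|e_t-p_t\|$ and $\|b_t-a_t\|$ by $C\nu\omega_t\ell_t$, so $\|e_t\|\le C\omega_t\ell_t$ and $\|b_t\|\le C\omega_t\sqrt\beta$. Using $\beta/m\le\nu^2/(d+T)$, we obtain
\[
\|s_te_t-p_t\|\le C\nu\omega_t^3\ell_t,\qquad
\|s_te_t\|\,\|b_t-a_t\|\le C\nu\omega_t^4\ell_t^2,\qquad
\frac{\rho_t\|e_t\|\,\|b_t\|}m\le\frac{C\nu\omega_t^3\ell_t}{\sqrt{d+T}}.
\]
Put $Y=\sum_t\omega_t^6(\ell_t/\delta)^2$, and sum \eqref{eq:three} with weights $c_t$. The first and third sums are matrix products, with factors $A^\top$ and $Z=[z_1,\dots,z_T]$ respectively. Bound these factors in spectral norm, and use the triangle inequality for the second sum. The total is at most
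\[
C\nu\delta\big(\sqrt Y+\delta Y+\sqrt{\Gamma Y}\big)\le\xi\delta,\qquad \xi:=C\nu(1+Y+\Gamma).
\]

By (F2), it remains to show that $\E Y\le C$ and $\Var Y\le C/d$. Apply (F1) and Cauchy--Schwarz to
\[
\chi_r/\chi_k-\sqrt{r/k}=\big(\chi_r-\sqrt r-\sqrt{r/k}\,(\chi_k-\sqrt k)\big)/\chi_k,
\]
noting that $k\ge1/c_0^2$ is large. This gives $\|\omega_t-1\|_{L^{12}}\le C/(\nu\sqrt m)\le C$. Since $0\le\omega_t^6-1\le6(\omega_t-1)\omega_t^5$, H\"older's inequality yields $\E\omega_t^6\le C$ and $\Var\omega_t^6\le C/(\nu^2m)\le C/(\beta d)$. The $\omega_t$ are independent because they use the data of different tasks. Finally, \eqref{eq:ell} gives $\sum_t(\ell_t/\delta)^2\le4$ and $\sum_t(\ell_t/\delta)^4\le16\beta$, and both claims follow.
\end{proof}

The rest of the iteration is deterministic.

\begin{lemma}[One iteration]\label{lem:step}
If $\delta^+:=(1-0.3/\kappa^2+3\xi)\delta\le\delta_0$, then the new estimates $U_g^+=\qr(\widetilde U_g)$ are $\delta^+$-good.
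\end{lemma}
\begin{proof}
The ideal update is Oja's step $U^\circ=U-0.4\sum_tp_ta_t^\top=U-0.4(UA-\Theta^\star)A^\top$. It satisfies
\[
U^\top U^\circ=I,\qquad PU^\circ=PU(I-0.4AA^\top).
\]
The eigenvalues of $AA^\top$ lie in $[(1-\delta^2)/\kappa^2,1]$. Hence $\smin(U^\circ)\ge1$ and $\|PU^\circ\|_F\le(1-0.3/\kappa^2)\delta$.

By \eqref{eq:agree}, the actual update is
\[
\widetilde U_g=U+\frac1L\sum_jw_{gj}(U_j-U)-0.4\sum_tw_{g,j(t)}h_tb_t^\top.
\]
Let $\widehat U$ be the same expression with all weights equal to $1$. By \eqref{eq:ell}, $\|\sum_tc_tp_ta_t^\top\|_F\le\delta$ whenever $|c_t|\le1$. Lemma~\ref{lem:grad}, first with $c_t=1$ and then with $c_t=(w_{g,j(t)}-1)/\econ$, gives
\[
\|\widehat U-U^\circ\|_F\le(\nu+0.4\xi)\delta,\qquad \|\widetilde U_g-\widehat U\|_F\le\econ(1+\xi)\delta.
\]
As $100\econ\le\nu\le\xi$, it follows that $\|\widetilde U_g-U^\circ\|_F\le2\xi\delta\le\delta^+\le0.01$. Therefore
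\[
\|PU_1^+\|_F\le\frac{\|P\widetilde U_1\|_F}{\smin(\widetilde U_1)}\le\frac{\delta^+-\xi\delta}{1-2\xi\delta}\le\delta^+.
\]
The segment from $\widetilde U_g$ to $\widetilde U_1$ stays within $0.01$ of $U^\circ$. By Proposition~\ref{prop:qr} and $\delta^+\ge0.7(1+\xi)\delta$,
\begin{equation}\label{eq:dis}
\|U_g^+-U_1^+\|_F\le4\econ(1+\xi)\delta\le6\econ\delta^+,
\end{equation}
which is at most $\nu\delta^+/\sqrt r$.
\end{proof}

\head{\emph{Step 3. Iteration complexity of the GD step.}}
Condition on $\delta_0$-good initial estimates, and define
\[
\delta_\tau=(1-0.3/\kappa^2+3\xi_\tau)\,\delta_{\tau-1}.
\]
Here $\xi_\tau$ comes from Lemma~\ref{lem:grad} if $\delta_{\tau-1}\le\delta_0$ and the estimates at time $\tau-1$ are $\delta_{\tau-1}$-good. Otherwise we set $\xi_\tau=0$.

Let $\Delta_\tau=\xi_\tau-\E[\xi_\tau\mid\text{past}]$. The martingale $S_\tau=\sum_{i\le\tau}\Delta_i/i$ has $\E S_\tau^2\le C\nu^2/d$ for every $\tau$. By (F3), $\max_\tau|S_\tau|\le C\nu$ with probability at least $1-1/(3d)$. On this event, summation by parts gives
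\[
\sum_{i\le\tau}\Delta_i=\tau S_\tau-\sum_{i<\tau}S_i\le C\nu\tau,\qquad\text{so}\qquad 3\sum_{i\le\tau}\xi_i\le C\nu\tau\le0.1\tau/\kappa^2
\]
for small $c_0$. Since $1+x\le\exp(x)$, we get $\delta_\tau\le\delta_0\exp(-0.2\tau/\kappa^2)$ for all $\tau$. Lemma~\ref{lem:step} and induction now give \eqref{eq:goal}.

\head{\emph{Step 4. Initialization and total sample complexity.}}

\begin{lemma}[Initialization]\label{lem:init}
If \eqref{eq:sizes} holds and $\Tpm\ge C\log(d\kappa)$, then the estimates $U_g^{(0)}$ are $\delta_0$-good with probability at least $1-1/(3d)$.
\end{lemma}
\begin{proof}
We discard six events, each of probability at most $1/(20d)$.

\emph{Reduction to an exact power method.}
Every broadcast in \eqref{eq:pm} leaves node $g$ with $f_gU_1$, where $f_1=1$ and $f_g=w_{g1}$ for $g\ne1$. (For the exact broadcast, all $f_g=1$.) Thus $\|U_g^{(0)}-U_1^{(0)}\|_F\le\econ\sqrt r=\nu\delta_0/\sqrt r$, as required. Moreover,
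\[
U_1^{(0)}=\qr\big(M^{\Tpm-1}M_0\Omega\big),\qquad M_0=\sum_gw_{1g}\Theta_g^{(0)}\Theta_g^{(0)\top},\qquad M=\sum_gw_{1g}f_g\Theta_g^{(0)}\Theta_g^{(0)\top},
\]
provided that the product has full column rank, which we verify below. Note that $M/2\preceq M_0\preceq2M$. We have $M=\bar\Theta\bar\Theta^\top$, where column $t$ of $\bar\Theta$ is the truncated estimate of task $t$ multiplied by $\pi_t=(w_{1,j(t)}f_{j(t)})^{1/2}\in[0.99,1.01]$.

\emph{Thresholds.}
On the first batch, $\sum_t\|y_t\|^2/n_0$ has mean $\|\Theta^\star\|_F^2\in[\max(1,r/\kappa^2),r]$ and variance at most $2\beta\|\Theta^\star\|_F^2/n_0$. By Chebyshev's inequality, it lies between $1/2$ and $3/2$ times its mean, except with probability $8\beta/n_0\le8\nu^2/d$. Then $\beta\le\alpha_g\le14\kappa^2\beta$ for all $g$. We condition on such thresholds.

\emph{Signal and noise.}
On the second batch, let $x_t=X_t\theta_t^\star/\|\theta_t^\star\|$. Let $\bar x_t$ be $x_t$ with the entries for which $y_{ti}^2>\alpha_{j(t)}$ set to zero. Proposition~\ref{prop:split} with $\phi_t=\|\theta_t^\star\|\bar x_t$ gives
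\[
\bar\Theta=\Theta^\star D+N,\qquad D=\operatorname{diag}\Big(\pi_t\frac{\|\bar x_t\|^2-q_t\|\bar x_t\|}{n_0}\Big),\qquad N=Z\operatorname{diag}\Big(\frac{\pi_t\|\phi_t\|}{n_0}\Big).
\]
Truncation ensures $\|\phi_t\|^2\le14\kappa^2\beta n_0$. By (F2) and Chebyshev's inequality we may assume $\Gamma\le20$, and then \eqref{eq:sizes} gives $\|N\|\le Cc_0/(\kappa\sqrt r)$.

The entries $D_{tt}$ are independent, with variance at most $C/n_0$. No entry with $|x_{ti}|\le1$ is truncated, so $1.01\ge\E D_{tt}\ge0.99\,\E[\chi_1^2\mathbf 1_{\{\chi_1\le1\}}]\ge0.18$. Hence $\E[V^{\star\top}DV^\star]\succeq0.18I$. The rows $v_t^\star$ of $V^\star$ satisfy $\|v_t^\star\|^2\le\kappa^2\beta$ and $\sum_t\|v_t^\star\|^2=r$, so
\[
\E\big\|V^{\star\top}(D-\E D)V^\star\big\|_F^2=\sum_t\Var(D_{tt})\|v_t^\star\|^4\le C\kappa^2\beta r/n_0\le Cc_0^2/d.
\]
We may therefore assume $\smin(V^{\star\top}DV^\star)\ge0.1$, which gives $\sigma_r(\Theta^\star D)\ge0.1/\kappa$.

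Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and let $\bar U\bar\Sigma\bar V^\top$ be the leading rank-$r$ part of the SVD of $\bar\Theta$. For small $c_0$, Weyl's inequality gives $\sqrt{\lambda_r}\ge0.05/\kappa$ and $\lambda_{r+1}\le\|N\|^2\le\lambda_r/2$. Since $P\bar U=PN\bar V\bar\Sigma^{-1}$,
\begin{equation}\label{eq:top}
\|P\bar U\|_F\le\sqrt r\,\|N\|/\sqrt{\lambda_r}\le Cc_0\le\delta_0/2.
\end{equation}

\emph{Power iterations.}
Write $M_0\bar U=QR$. Then $\smin(R)\ge\smin(\bar U^\top M_0\bar U)\ge\lambda_r/2$. Also $\bar U^\top M_0\Omega=R^\top H$, where $H=Q^\top\Omega$ is an $r\times r$ standard Gaussian matrix. Thus $K=M^{\Tpm-1}M_0\Omega$ has full column rank almost surely, and
\[
\big\|(I-\bar U\bar U^\top)U_1^{(0)}\big\|_F\le\frac{\|(I-\bar U\bar U^\top)K\|_F}{\smin(\bar U^\top K)}\le2^{1-\Tpm}\,\frac{4\lambda_1}{\lambda_r}\,\|\Omega\|_F\,\|H^{-1}\|.
\]
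Crude bounds suffice here. As $\E\|\Theta^\star D\|_F^2\le Cr$ and $\E\|\Omega\|_F^2=dr$, Markov's inequality lets us assume $\lambda_1\le Cd^2$ and $\|\Omega\|_F\le Cd^{3/2}$. Each row of $H^{-1}$ has norm distributed as $1/\chi_1$, and $\Pr(\chi_1\le x)\le x$, so we may also assume $\|H^{-1}\|\le20r^{3/2}d$. Hence
\begin{equation}\label{eq:power}
\big\|(I-\bar U\bar U^\top)U_1^{(0)}\big\|_F\le C\kappa^2d^6\,2^{-\Tpm}\le\delta_0/(2d).
\end{equation}
Adding \eqref{eq:top} and \eqref{eq:power} gives $\|PU_1^{(0)}\|_F\le\delta_0$.
\end{proof}

It remains to check \eqref{eq:sizes}. We have $L\gamma(W)^k\le\econ$ once $k\ge C\log(Lr\kappa)/\log(1/\gamma(W))$, which a) and b) provide. The other two requirements are
\[
mT\ge2c_0^{-2}\kappa^4\mu^2(d+T)r,\qquad n_0T\ge c_0^{-2}\kappa^4\mu^2(d+T)r^2.
\]
Since $\Tgd\le C\kappa^2\log(3/\epsilon)$, both follow from \eqref{eq:better}, and hence from c). Steps 1, 3 and 4 each fail with probability at most $1/(3d)$, so Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

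\head{Remark.}
The pseudocode of \cite{km} also returns $U_{j(t)}^{(\Tgd)}b_t^{(\Tgd)}$, which uses the newer basis. Part 1) holds for this vector too. In Lemma~\ref{lem:step} we have $\|\widetilde U_g-U\|_F\le(0.4+2\xi)\delta\le\delta^+$, so Proposition~\ref{prop:qr} gives $\|U_g^+-U_g\|_F\le3\delta^+$. In the last iteration $\delta^+\le\epsilon/100$ and $\|b_t\|\le3\|\theta_t^\star\|$. The relative error $\epsilon/8$ from Step 1 therefore grows by at most $0.09\epsilon$.

\section{An Example for the Logarithmic Condition}\label{sec:example}

This section is not needed for Theorem~\ref{thm:main}. It shows that \eqref{eq:log} cannot simply be deleted.

\begin{proposition}
Let $r=1$, $T=d$, $\mu=2$, and $\theta_t^\star=u/\sqrt d$ for all $t$, with $u$ a unit vector. Fix $\epsilon$, the network, and a value of $n$ satisfying c), which here does not involve $d$. Under a) and b), the probability that $\|\theta_t^{(\Tgd)}-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|$ for all $t$ tends to $0$ as $d\to\infty$.
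\end{proposition}
\begin{proof}
The numbers $n_0$, $m$ and $\Tgd$ are fixed. Each claim below holds with probability tending to $1$, and $c$ denotes positive numbers independent of $d$. In the notation of Lemma~\ref{lem:init},
\[
PMu=\frac1{n_0^2d}\sum_t\pi_t^2\|\bar x_t\|^3Pz_t.
\]
Given the responses, its norm is distributed as $\chi_{d-1}(\sum_t\pi_t^4\|\bar x_t\|^6)^{1/2}/(n_0^2d)$, which is at least $c$ by the law of large numbers. Truncation gives $\|\bar\Theta^\top u\|\le C$, so $\sqrt{\lambda_1}\le\|\bar\Theta^\top u\|+\|N\|\le C$. Choosing the sign of $\bar U$ so that $u^\top\bar U\ge0$, we have
\[
\|PMu\|\le\lambda_1\|P\bar U\|+\lambda_1\|u-\bar U\|\le3\lambda_1\|P\bar U\|.
\]
With \eqref{eq:power}, this shows that $\psi_\tau:=\|PU_1^{(\tau)}\|$ satisfies $\psi_0\ge c$. By a), $f_g\to1$, so the initial estimates are $\psi_0$-good.

Suppose the estimates at time $\tau$ are $\psi_\tau$-good, and apply Lemmas \ref{lem:grad} and \ref{lem:step} with $\delta=\psi_\tau$. Since $c_0$ is small, Chebyshev's inequality gives $\xi\le0.01$, so $\delta^+\le\delta$. As $\|PU^\circ\|\ge0.6\delta$ and $\|\widetilde U_1\|\le1.01$, we get $\psi_{\tau+1}\ge(0.6-2\xi)\delta/1.01\ge\delta/2$. By \eqref{eq:dis}, the new estimates are $\psi_{\tau+1}$-good.

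The last iteration therefore starts with $\delta=\psi_{\Tgd-1}\ge c$. In \eqref{eq:ls} we then have $\|v_\perp\|\ge\|p_t\|-5\nu\ell_t\ge c\|\theta_t^\star\|$, so $\|e_t\|\ge\zeta_t\|v_\perp\|\ge c\,\zeta_t\|\theta_t^\star\|$. The $\zeta_t$ are $d$ independent copies of a fixed unbounded variable, so their maximum tends to infinity in probability.
\end{proof}

\section{Conclusion}

The guarantee for Dif-AltGDmin has a short proof once inexact agreement is treated as a reweighting of the tasks. The initialization becomes an ordinary power method, and each iteration becomes Oja's step plus a perturbation proportional to the current error. This proportionality is why the number of agreement rounds need not grow with the target accuracy. The argument uses Gaussian rotation invariance and fresh samples, and we do not address other designs or the reuse of samples.

\end{document}
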